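# The Limits of the Strict and Non-Strict Projection Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection lemma decides a strict linear matrix inequality in one unstructured unknown by testing one vector at a time. Its non-strict version tests two vectors at a time. We determine the structured unknowns for which a bounded number of vectors suffices. The data are complex, and the unknown is $\sum_l S_l\otimes X_l$ with fixed $S_l$ and free blocks $X_l$ of arbitrary size, which covers block sparsity patterns and repeated blocks. For strict inequalities the required number is one, two or unbounded, and we give a normal form for the bounded cases. In particular, two independent unknowns can be eliminated at the price of one scalar parameter, whereas three admit no bounded test. For non-strict inequalities the number is bounded only if the unknown is block triangular in suitable bases. Already with two unknowns, there are arbitrarily large non-strict inequalities that are solvable on every proper subspace and yet have no solution. We give applications to common slack variables and matrix dilations.

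## I. Introduction

Many results in robust control rest on removing a matrix variable from a linear matrix inequality (LMI). With $\operatorname{He}(M)=M+M^{\mathsf H}$, the inequalities in question are

$$Q+\operatorname{He}(U^{\mathsf H}XV)\succ0 \tag{1}$$

and

$$Q+\operatorname{He}(U^{\mathsf H}XV)\succcurlyeq0. \tag{2}$$

Both are understood when $X$ is unstructured. Part (a) below is the strict projection lemma [2], [3]. Part (b) is the non-strict projection lemma of Meijer, Holicki, van den Eijnden, Scherer and Heemels [1], which removed a hypothesis from [4].

**Lemma 1.** *Let $Q$ be Hermitian and let $X$ be unstructured.*

*(a) The LMI (1) is solvable if and only if $Q$ is positive definite on $\ker U$ and on $\ker V$.*

*(b) The LMI (2) is solvable if and only if $Q$ is positive semidefinite on $\ker U$ and on $\ker V$, and $\eta^{\mathsf H}Q\xi=0$ for all $\eta$ and all $\xi\in\ker U\cap\ker V$ with $\xi^{\mathsf H}Q\xi=0$.*

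Whatever the size of the LMI, each condition in (a) involves one vector, and the coupling condition in (b) involves two. This note asks how much structure can be imposed on $X$ before all criteria of this kind cease to exist. Single vectors are insufficient as soon as $X=\operatorname{diag}\{X_1,X_2\}$.

**Example 1.** Let $0<\varphi<\pi/2$, $Q=-I_2$ and

$$U_1=[1\ \ 0],\quad V_1=[0\ \ 1],\quad U_2=[\cos\varphi\ \ \sin\varphi],\quad V_2=[-\sin\varphi\ \ \cos\varphi].$$

Then $\operatorname{He}(U_1^{\mathsf H}X_1V_1+U_2^{\mathsf H}X_2V_2)$ ranges over all traceless Hermitian matrices. Its sum with $Q$ can be made positive on any given nonzero vector, but always has trace $-2$.

The closest earlier result is Scherer's strict projection lemma for unknowns with nested kernels [5], [6, Lemma 4], which handles block-triangular $X$. One non-triangular special case is known in operator space theory. Following a suggestion of Pisier, Xu [7] proved a decomposition of bilinear forms that amounts to a test for two matrix balls to intersect. ElMursi [8] showed that its three-term analogue fails. The number we study is also related to the sparsity order of a graph [9], and Laurent [10] characterized the graphs of order at most two. In that problem the free entries have fixed positions, whereas here $U$, $V$ and the block sizes are arbitrary.

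Our main contribution, Theorem 1, classifies all linear structures built from free complex blocks. It shows that

- (a) in the strict case, either two vectors suffice or no bounded number does;
- (b) two vectors suffice exactly for an explicit class of structures, for which we give a projection lemma with one scalar parameter;
- (c) in the non-strict case, a bounded number suffices only for triangular structures.

In the unbounded cases the required number of vectors grows linearly with the size of the LMI. To our knowledge, the classification, the non-strict counterexample, and the elimination result beyond the special cases above are new.

Several ideas are borrowed. The elimination result decomposes a dual matrix, as in Rantzer's proof of the Kalman–Yakubovich–Popov lemma [11], by means of the classical two-projections theorem [12]. The classification uses a dimension count modelled on the Tits form of a quiver [13]. The counterexample is built from a singular Kronecker pencil.

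Section II gives a motivating example, Section III states the results, Section IV applies them, and Section V concludes. Proofs are in the Appendix.

### A. Notation

All matrices are complex, and blocks may have no rows or no columns. The Hermitian $p\times p$ matrices are denoted by $\mathbb H^p$, the standard unit vectors by $e_i$, and blocks implied by symmetry by $\star$. We write $c_\theta=\cos\theta$ and $s_\theta=\sin\theta$. For subspaces $\mathcal A$ and $\mathcal B$, we put $\mathcal A\otimes\mathcal B=\operatorname{span}\{xy^{\mathsf H}\mid x\in\mathcal A,\ y\in\mathcal B\}$.

## II. Motivating example

Consider $x_{k+1}=Ax_k$, where $A$ lies on the segment between $A_1$ and $A_2$. The slack-variable test of [14] asks for $P_1,P_2\succ0$ and a common $X$ with

$$\begin{bmatrix}P_i&A_i^{\mathsf H}X^{\mathsf H}\\ \star&X+X^{\mathsf H}-P_i\end{bmatrix}\succ0,\qquad i=1,2. \tag{3}$$

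Two simultaneous LMIs are equivalent to one LMI with a free off-diagonal block. For fixed $P_i$, condition (3) is therefore an LMI in two independent unknowns, to which Lemma 1 does not apply. We will show that it is solvable exactly when

$$\lambda A_1P_1^{-1}A_1^{\mathsf H}+(1-\lambda)A_2P_2^{-1}A_2^{\mathsf H}\prec\big(\lambda P_1+(1-\lambda)P_2\big)^{-1}\quad\text{for all }\lambda\in[0,1]. \tag{4}$$

For a single vertex, the non-strict form of (3) characterizes marginal stability, because the coupling condition holds automatically [1, Proposition 1]. With two vertices, non-strict inequalities behave differently.

**Example 2.** Let

$$A_{1,2}=\begin{bmatrix}1&\pm1\\0&0\end{bmatrix},\qquad P_{1,2}=\begin{bmatrix}1&\pm1\\ \pm1&2\end{bmatrix}.$$

Every matrix on the segment is idempotent, hence marginally stable. The left side of (4) is $e_1e_1^{\mathsf H}$ and $e_1^{\mathsf H}P_ie_1=1$, so (4) holds non-strictly.

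However, the non-strict form of (3) has no solution for any choice of $P_1,P_2\succ0$. Both quadratic forms vanish at $(e_1,-e_1)$, so this vector would lie in both kernels. Then $w=X^{\mathsf H}e_1$ would satisfy $w=P_ie_1\ne0$ and $w=A_i^{\mathsf H}w$ for $i=1,2$. The last two equations force $w=0$.

It is natural to look for a coupling condition, as in Lemma 1(b), that covers all LMIs in two unknowns. Theorem 3 shows that none involving a bounded number of vectors exists.

## III. Main results

A *structure* is a nonzero subspace $\mathcal S\subset\mathbb C^{a\times b}$. Given a basis $\{S_l\}$ of $\mathcal S$, let

$$\mathcal S_n=\Big\{\sum_lS_l\otimes X_l\ \Big|\ X_l\in\mathbb C^{n\times n}\Big\}.$$

*Data of size $p$* consist of $n\ge1$, $Q\in\mathbb H^p$, $U\in\mathbb C^{an\times p}$ and $V\in\mathbb C^{bn\times p}$. We consider (1) and (2) with $X\in\mathcal S_n$. Rectangular blocks are included by padding $U$ and $V$ with zero rows.

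The LMI (1), respectively (2), is *solvable on a subspace* $\mathcal W\subset\mathbb C^p$ if some $X\in\mathcal S_n$ makes its left side positive definite, respectively semidefinite, on $\mathcal W$. The *strict order* of $\mathcal S$ is the least $r\ge1$ such that, for all data, solvability of (1) on every subspace of dimension at most $r$ implies solvability. It is $\infty$ if there is no such $r$. The *non-strict order* is defined in the same way from (2). Thus Lemma 1 bounds the orders of an unstructured unknown by one and two.

We call a matrix space *paired* if, after multiplication on the left and right by fixed invertible matrices, it consists of all block upper triangular matrices $[S_{ij}]_{i,j=1}^k$ of the following form. The blocks above the diagonal are free, and each diagonal block has one of three prescribed types:

- *zero*: $S_{ii}=0$;
- *split*: $S_{ii}=\operatorname{diag}\{S_i',S_i''\}$ with two free nonempty blocks;
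- *twin*: $S_{ii}$ is nonempty and free, except that it equals exactly one other diagonal block.

There are no other constraints. The space is *triangular* if it has such a form with zero diagonal blocks only. Since empty blocks are allowed, this includes unstructured matrices and the usual block-triangular ones.

**Theorem 1.** *The orders of a structure $\mathcal S$ are as follows.*

| Structure | Strict order | Non-strict order |
|---|---|---|
| triangular | $1$ | $2$ |
| paired, not triangular | $2$ | $\infty$ |
| not paired | $\infty$ | $\infty$ |

*If $\mathcal S$ is not paired, there is an integer $\sigma\geq 1$ with the following property. For every positive multiple $p$ of $\sigma$, there are data of size $p$ for which (2) is unsolvable, while (1) is solvable on every subspace of dimension less than $p/\sigma^2$.*

For instance, $\operatorname{diag}\{X_1,X_2\}$ and $\left[\begin{smallmatrix}X_1&X_2\\0&X_1\end{smallmatrix}\right]$ belong to the second row. The structures $\operatorname{diag}\{X_1,X_2,X_3\}$ and $\operatorname{diag}\{X_1,X_1\}$ belong to the third, as verified in Appendix B.

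The finite entries of the table come with explicit tests. Let $\mathcal S$ be in paired form, with the invertible factors absorbed into $U$ and $V$. Partition $U$ and $V$ into block rows $U_i$ and $V_i$ accordingly, and further into $U_i',U_i''$ and $V_i',V_i''$ at a split block. Put

$$\mathcal W_{ij}=\bigcap_{l<i}\ker U_l\ \cap\ \bigcap_{l>j}\ker V_l .$$

We call $(x,y)$ a *test pair* if one of the following holds for some $\theta\in[0,\pi/2]$.

- Block $i$ is zero, $x\in\mathcal W_{ii}$ and $y=0$.
- Block $i$ is split, $x,y\in\mathcal W_{ii}$, and
$$U_i'x=0,\quad V_i'y=0,\quad U_i''(c_\theta x+s_\theta y)=0,\quad V_i''(c_\theta y-s_\theta x)=0.$$
- Blocks $i$ and $j$ are twins, $x\in\mathcal W_{ii}$, $y\in\mathcal W_{jj}$, and
$$c_\theta U_ix+s_\theta U_jy=0,\quad c_\theta V_jy-s_\theta V_ix=0.$$

**Theorem 2.** *For a paired structure, (1) is solvable if and only if $x^{\mathsf H}Qx+y^{\mathsf H}Qy>0$ for every nonzero test pair.*

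The triangular case is the lemma of [5]. A single split block gives a projection lemma for two unknowns, with no assumptions on $U_i$ or $V_i$.

**Corollary 1.** *There exist $X_1,X_2$ with $Q+\operatorname{He}(U_1^{\mathsf H}X_1V_1+U_2^{\mathsf H}X_2V_2)\succ0$ if and only if, for every $\theta\in[0,\pi/2]$, the matrix $\operatorname{diag}\{Q,Q\}$ is positive definite on the kernel of*

$$G(\theta)=\begin{bmatrix}U_1&0\\0&V_1\\ c_\theta U_2&s_\theta U_2\\ -s_\theta V_2&c_\theta V_2\end{bmatrix}. \tag{5}$$

In Example 1 this kernel is nonzero only at $\theta=\varphi$. Hence no angle in $(0,\pi/2)$ can be dropped from the statement.

For triangular structures, the coupling condition of [1] extends as follows.

**Proposition 1.** *For a triangular structure, (2) is solvable if and only if $Q$ is positive semidefinite on each $\mathcal W_{ii}$ and, for all $i>j$,*

$$\xi\in\mathcal W_{ij},\quad \xi^{\mathsf H}Q\xi=0,\quad \eta\in\mathcal W_{ji}\quad\Longrightarrow\quad\eta^{\mathsf H}Q\xi=0. \tag{6}$$

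For the other paired structures, even tests on $p-1$ vectors fail.

**Theorem 3.** *Let $\mathcal S$ be paired with at least one split or twin block. For every $m\ge1$ there are data of size $p=4m+2$ such that:*

*(a) the LMI (2) is unsolvable;*

*(b) it is solvable on every proper subspace of $\mathbb C^p$;*

*(c) on all subspaces of dimension at most $p/2-2$, it has solutions with a common norm bound.*

By (c), the failure cannot be detected by a blow-up of the solutions along a sequence of such subspaces either.

**Remark 1.** If $\mathcal S$ has a real basis and the data are real, the real part of a solution is a solution. Corollary 1 therefore also applies to real unknowns. The classification itself is over $\mathbb C$ and does not cover unknowns constrained to be Hermitian. Its lower bounds concern tests on subspaces, and do not exclude global procedures such as that of [5].

## IV. Applications

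### A. Common slack variables revisited

Corollary 1 identifies exactly what the test of Section II certifies.

**Proposition 2.** *Let $P_1,P_2\succ0$. There is an $X$ satisfying both inequalities in (3) if and only if (4) holds.*

Example 2 shows that the strictness is essential here.

### B. Matrix dilations

The dilation theorem of [15], [16], which is rederived in [1], minimizes the spectral norm over one unknown block. For two unknown blocks in arbitrary position we obtain the following formula. An empty matrix has norm zero.

**Proposition 3.** *Let the columns of $L_\theta$ and $R_\theta$ be orthonormal bases of*

$$\ker\begin{bmatrix}B_1^{\mathsf H}&0\\ c_\theta B_2^{\mathsf H}&s_\theta B_2^{\mathsf H}\end{bmatrix}\quad\text{and}\quad\ker\begin{bmatrix}0&C_1\\ -s_\theta C_2&c_\theta C_2\end{bmatrix},$$

*respectively. Then*

$$\min_{X_1,X_2}\|A+B_1X_1C_1+B_2X_2C_2\|=\max_{0\le\theta\le\pi/2}\big\|L_\theta^{\mathsf H}\operatorname{diag}\{A,A\}R_\theta\big\|.$$

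## V. Conclusions

For unknowns assembled linearly from free complex blocks, we have determined when an LMI can be decided on subspaces of bounded dimension. The strict projection lemma extends to the paired structures and no further, and allowing any fixed number of vectors beyond two gains nothing. The non-strict lemma stops earlier, at the triangular structures. The passage from strict to non-strict inequalities, which costs one extra vector for a single unknown, can require the whole space for two.

## Appendix

### A. Preliminaries

Let $\mathcal T$ be the orthogonal complement of $\mathcal S$ for the trace inner product. Define $\mathcal T_n$ in the same way as $\mathcal S_n$, and put

$$\mathcal K=\{Z\succcurlyeq0\mid UZV^{\mathsf H}\in\mathcal T_n\}.$$

A matrix $Z\succcurlyeq0$ lies in $\mathcal K$ exactly when $\operatorname{tr}(Z\operatorname{He}(U^{\mathsf H}XV))=0$ for all $X\in\mathcal S_n$. The theorem of alternatives for strict LMIs, applied in a basis of $\mathcal W$, reads as follows.

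**Lemma 2** ([17]). *The LMI (1) is solvable on $\mathcal W$ if and only if $\operatorname{tr}(QZ)>0$ for every nonzero $Z\in\mathcal K$ with $\operatorname{im}Z\subset\mathcal W$.*

**Lemma 3** ([18]). *A linear space of nilpotent complex $r\times r$ matrices has dimension at most $r(r-1)/2$.*

**Lemma 4** ([19]). *Suppose a partial Hermitian matrix has a specified diagonal, its specified entries form a chordal graph, and all its fully specified principal submatrices are positive semidefinite. Then it has a positive semidefinite completion.*

**Lemma 5.** *If $Z\succcurlyeq0$ and $U_1ZV_1^{\mathsf H}=0$, $U_2ZV_2^{\mathsf H}=0$, then $Z$ is a sum of matrices $xx^{\mathsf H}+yy^{\mathsf H}$, each with $x,y\in\operatorname{im}Z$ and $(x,y)\in\ker G(\theta)$ for some $\theta\in[0,\pi/2]$.*

*Proof.* Let $R=Z^{1/2}$, and let $\Pi_i$ be the orthogonal projection onto $\operatorname{im}(V_iR)^{\mathsf H}$. Then $U_iR\Pi_i=0$ and $V_iR(I-\Pi_i)=0$.

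By the two-projections theorem [12], $\mathbb C^p$ is an orthogonal sum of lines and planes invariant under $\Pi_1$ and $\Pi_2$. Each plane has an orthonormal basis $e,f$ in which $\Pi_1$ projects onto $e$ and $\Pi_2$ onto $c_\theta e+s_\theta f$, with $0<\theta<\pi/2$. For such a plane take $(x,y)=(Re,Rf)$.

For a line with unit vector $e$, take $(Re,0)$ if $\Pi_1e=e$, and $(0,Re)$ otherwise. Use $\theta=0$ if $\Pi_1e=\Pi_2e$, and $\theta=\pi/2$ otherwise. Each pair lies in $\ker G(\theta)$, and the matrices $xx^{\mathsf H}+yy^{\mathsf H}$ sum to $RR^{\mathsf H}=Z$. ∎

### B. Proof of Theorem 1

We use Theorems 2 and 3 and Proposition 1, whose proofs below do not depend on this section.

**Triangular structures.** The necessity arguments for Theorem 2 and Proposition 1 use only solvability on the span of the vectors involved. The orders are therefore at most one and two. To see that the non-strict order exceeds one, choose $u,v$ with $u^{\mathsf H}\mathcal Sv\ne\{0\}$. As in [1, Example 1], take $U=[u\ \ 0]$, $V=[v\ \ 0]$ and $Q=\left[\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right]$. Then (2) is solvable on every line, but not on $\mathbb C^2$.

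**Other paired structures.** Such a structure has a split or twin block. Theorem 3 gives non-strict order $\infty$, and Theorem 2 gives strict order at most two. By setting the other rows of $U$ and $V$ to zero, we can realize any data for

$$\operatorname{diag}\{X,Y\}\ \ \text{(split case)}\qquad\text{or}\qquad\begin{bmatrix}X&Y\\0&X\end{bmatrix}\ \ \text{(twin case)}. \tag{7}$$

In the split case, Example 1 shows that the strict order exceeds one. In the twin case, $U=\operatorname{diag}\{1,-1\}$ and $V=I$ produce the same family of matrices as in that example.

**Structures that are not paired.** For $T,T'\in\mathcal T$, define

$$\mathcal T[T,T']=\mathcal T\cap\big(\operatorname{im}T\otimes\operatorname{im}T'^{\mathsf H}\big),$$

$$\beta(T,T')=\dim\mathcal T[T,T']+\dim\mathcal T[T',T]-\operatorname{rank}T\,\operatorname{rank}T'.$$

Consider the condition

$$\sum_{i,j=1}^t\beta(T_i,T_j)\ge0\quad\text{for all }t\ge1\text{ and }T_1,\dots,T_t\in\mathcal T, \tag{8}$$

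where repetitions are allowed. The next two lemmas complete the proof of the theorem.

**Lemma 6.** *If (8) fails, the last assertion of Theorem 1 holds for $\mathcal S$.*

*Proof.* Let $T_1,\dots,T_t$ violate (8). Put $\sigma=\sum_i\operatorname{rank}T_i$ and $p=\sigma N$. Factor $T_i=U_iV_i^{\mathsf H}$ with factors of full column rank. Let $U$ and $V$ be block diagonal, with $N$ copies of each $U_i$ and $V_i$, respectively, and let $n=tN$.

After a fixed permutation of rows and columns, $\mathcal T_n$ consists of the $n\times n$ block matrices with blocks in $\mathcal T$. Hence $\mathcal E=\{E\in\mathbb C^{p\times p}\mid UEV^{\mathsf H}\in\mathcal T_n\}$ contains $I$, and

$$p^2-2\dim\mathcal E=-N^2\sum_{i,j}\beta(T_i,T_j)\ge N^2. \tag{9}$$

For $H\in\mathbb H^p$, consider the real-linear map $\Phi_H(E)=EH-HE^{\mathsf H}$ from $\mathcal E$ to the skew-Hermitian matrices. Choose $H\succ0$ for which its rank is largest. Replace $(U,V)$ by $(UH^{1/2},VH^{-1/2})$, which replaces $\mathcal E$ by $H^{-1/2}\mathcal EH^{1/2}$. This preserves $I\in\mathcal E$ and (9), and the largest rank is now attained at $H=I$.

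Let $Z\in\mathcal E$ be Hermitian, so that $\Phi_I(Z)=0$, and let $\Delta\in\mathbb H^p$. We claim that

$$Z\Delta-\Delta Z\in\operatorname{im}\Phi_I. \tag{10}$$

Suppose not, and choose $E_1,\dots,E_q$ whose images form a basis of $\operatorname{im}\Phi_I$. For small $\epsilon>0$, the matrices $\Phi_{I+\epsilon\Delta}(E_l)$ and $\Phi_{I+\epsilon\Delta}(Z/\epsilon)=Z\Delta-\Delta Z$ are linearly independent over $\mathbb R$. This contradicts maximality.

Let $\mathcal O$ be the orthogonal complement of $\operatorname{im}\Phi_I$ in the real space of skew-Hermitian matrices. By (9), $\dim_{\mathbb R}\mathcal O\ge N^2$. For $O\in\mathcal O$, (10) gives $\operatorname{tr}((OZ-ZO)\Delta)=0$ for all $\Delta\in\mathbb H^p$. Thus every $Z\in\mathcal K$ commutes with $\mathcal O$.

The unital complex algebra generated by $\mathcal O$ is closed under adjoints and has dimension at least $N^2$. In a suitable orthonormal basis it equals $\bigoplus_l\mathbb C^{d_l\times d_l}\otimes I_{\mu_l}$, with $d_1$ the largest of the $d_l$. Then

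$$N^2\le\sum_ld_l^2\le d_1p,\qquad\text{so}\qquad d_1\ge p/\sigma^2 .$$

Every $Z\in\mathcal K$ has the form $\bigoplus_lI_{d_l}\otimes Z_l$. If $\operatorname{rank}Z<p/\sigma^2$, it follows that $\Pi Z=0$, where $\Pi$ is the orthogonal projection onto the first summand.

Take $Q=I-(p+1)\Pi$. Every nonzero $Z\in\mathcal K$ of rank below $p/\sigma^2$ satisfies $\operatorname{tr}(QZ)=\operatorname{tr}Z>0$. By Lemma 2, (1) is solvable on the stated subspaces. Since $I\in\mathcal K$, the left side of (2) has trace $\operatorname{tr}Q<0$ for every $X$. ∎

**Lemma 7.** *If (8) holds, then $\mathcal S$ is paired.*

*Proof.* We first show that $\mathcal T$ is paired. Condition (8) gives $\beta(T,T)\ge0$. Applying it to one copy of $T'$ and arbitrarily many copies of $T$ gives

$$\beta(T,T)=0\quad\Longrightarrow\quad\beta(T,T')\ge0\ \text{ for all }T'\in\mathcal T. \tag{11}$$

*Step 1: Generators.* Call $T\in\mathcal T$ *tangent* if it has rank two and can be written as

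$$T=xy'^{\mathsf H}+x'y^{\mathsf H}\quad\text{with}\quad\mathcal T[T,T]=\operatorname{span}\{T,xy^{\mathsf H}\}. \tag{12}$$

In that case $\beta(T,T)=0$, and the only rank-one elements of $\mathcal T[T,T]$ are multiples of $xy^{\mathsf H}$.

We claim that the rank-one and tangent elements span $\mathcal T$. Let $\mathcal T'$ be their span, and suppose $T\in\mathcal T\setminus\mathcal T'$ has least rank $r$. Write $T=FG^{\mathsf H}$ with factors having $r$ columns. Let $\mathcal E$ and $\mathcal E'$ be the preimages of $\mathcal T$ and $\mathcal T'$ under $E\mapsto FEG^{\mathsf H}$.

By minimality, $E-\lambda I\in\mathcal E'$ whenever $E\in\mathcal E$ has the eigenvalue $\lambda$. Since $I\notin\mathcal E'$, we get $\mathcal E=\mathbb CI\oplus\mathcal E'$, and all elements of $\mathcal E'$ are nilpotent. Lemma 3 yields

$$0\le\beta(T,T)=2+2\dim\mathcal E'-r^2\le2-r.$$

So either $r=1$, or $r=2$ and $\dim\mathcal E'=1$. In the second case, putting the generator of $\mathcal E'$ in Jordan form gives (12). Either way $T\in\mathcal T'$, a contradiction.

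*Step 2: Rectangles.* A *rectangle* is a maximal pair of subspaces $(\mathcal A,\mathcal B)$ with $\mathcal A\otimes\mathcal B\subset\mathcal T$, where zero subspaces are allowed. Order the rectangles by inclusion of $\mathcal A$, or equivalently by reverse inclusion of $\mathcal B$. They form a lattice, in which meets intersect the first components and joins intersect the second. The least rectangle has $\mathcal B=\mathbb C^b$, and the greatest has $\mathcal A=\mathbb C^a$.

Put $\mathcal A(y)=\{x\mid xy^{\mathsf H}\in\mathcal T\}$ and $\mathcal B(x)=\{y\mid xy^{\mathsf H}\in\mathcal T\}$. Suppose that $\mathcal A(y_1)$ is incomparable with two distinct spaces $\mathcal A(y_2)$ and $\mathcal A(y_3)$. Choose $x_i\in\mathcal A(y_i)$ outside every $\mathcal A(y_j)$ that does not contain $\mathcal A(y_i)$. This is possible because a complex vector space is not a finite union of proper subspaces. At most four of the nine matrices $x_iy_j^{\mathsf H}$ then lie in $\mathcal T$. For $T_i=x_iy_i^{\mathsf H}$, the sum in (8) is at most $8-9$, a contradiction.

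In particular, at most two of the spaces $\mathcal A(y)$ have a given dimension, so there are finitely many. For a rectangle $(\mathcal A,\mathcal B)$, the space $\mathcal B$ is thus covered by the finitely many subspaces $\{y\in\mathcal B\mid\mathcal A(y)\supset\mathcal A(y_0)\}$, $y_0\in\mathcal B$. One of them equals $\mathcal B$, and then $\mathcal A=\mathcal A(y_0)$. By symmetry, $\mathcal B=\mathcal B(x_0)$ for some $x_0\in\mathcal A$. If $\mathcal A$ and $\mathcal B$ are nonzero, we can take $x_0$ and $y_0$ nonzero.

It follows that each rectangle is incomparable with at most one other. Call a rectangle *regular* if it is comparable with all others. If two rectangles are incomparable, every other one lies below both or above both. Their meet and join are therefore consecutive regular rectangles, with only these two in between.

*Step 3: Block-triangular form.* List the regular rectangles as $(\mathcal A_0,\mathcal B_0)<\dots<(\mathcal A_k,\mathcal B_k)$. Choose decompositions $\mathbb C^a=\bigoplus_{i=0}^{k+1}\mathcal F_i$ and $\mathbb C^b=\bigoplus_{i=0}^{k+1}\mathcal G_i$ with

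$$\mathcal A_i=\bigoplus_{l\le i}\mathcal F_l,\qquad\mathcal B_i=\bigoplus_{l>i}\mathcal G_l.$$

Then $\mathcal N=\bigoplus_{i<j}\mathcal F_i\otimes\mathcal G_j$ lies in $\mathcal T$.

Call the index $i$ *split* if two incomparable rectangles lie between the regular ones numbered $i-1$ and $i$. These have the form $(\mathcal A_{i-1}\oplus\mathcal F_i',\ \mathcal B_i\oplus\mathcal G_i')$ and $(\mathcal A_{i-1}\oplus\mathcal F_i'',\ \mathcal B_i\oplus\mathcal G_i'')$. Here $\mathcal F_i',\mathcal F_i''\subset\mathcal F_i$ are nonzero and intersect trivially, and the same holds for $\mathcal G_i',\mathcal G_i''\subset\mathcal G_i$. Put $\mathcal D_i=(\mathcal F_i'\otimes\mathcal G_i')\oplus(\mathcal F_i''\otimes\mathcal G_i'')$ for split $i$, and $\mathcal D_i=\{0\}$ otherwise.

Every rank-one element of $\mathcal T$ belongs to a rectangle, hence to $\mathcal N+\sum_i\mathcal D_i$. For the same reason, nonzero $u\in\mathcal F_i$ and $v\in\mathcal G_i$ satisfy

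$$uv^{\mathsf H}\in\mathcal T\iff i\text{ is split and }(u,v)\in(\mathcal F_i'\times\mathcal G_i')\cup(\mathcal F_i''\times\mathcal G_i''). \tag{13}$$

Now let $T$ be tangent, as in (12). Every rectangle satisfies

$$\dim(\operatorname{im}T\cap\mathcal A)+\dim(\operatorname{im}T^{\mathsf H}\cap\mathcal B)\ge2.$$

If one component is zero, this holds because the other is the whole space. Otherwise it is (11) with $T'=x_0y_0^{\mathsf H}$ from Step 2. The product of the two intersections lies in $\mathcal T[T,T]$. Hence the pair of intersections is

$$(\{0\},\operatorname{im}T^{\mathsf H}),\qquad(\mathbb Cx,\mathbb Cy)\qquad\text{or}\qquad(\operatorname{im}T,\{0\}).$$

We say that the rectangle has level $0$, $1$ or $2$, respectively. The level is nondecreasing, and equals $0$ for the least rectangle and $2$ for the greatest.

A rectangle containing $(x,y)$ has level $1$. Suppose it is not regular. If its incomparable partner has level $0$, their join contains $(x,y)$; otherwise their meet does. So some regular rectangle has level $1$.

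Let $i<j$ be the numbers of the first regular rectangles of levels $1$ and $2$. Then $x\in\mathcal A_i$, $y'\in\mathcal B_{i-1}$, $x'\in\mathcal A_j$ and $y\in\mathcal B_{j-1}$. Modulo $\mathcal N$, the matrix $T$ therefore equals an element of $\mathcal T$ of the form

$$uv^{\mathsf H}+u'v'^{\mathsf H},\qquad u\in\mathcal F_i,\ v\in\mathcal G_i,\ u'\in\mathcal F_j,\ v'\in\mathcal G_j,\quad i\ne j. \tag{14}$$

Call such an element a *link* on $\{i,j\}$ if its two summands are not in $\mathcal T$. By Step 1 and (13), $\mathcal T=\mathcal N\oplus\mathcal D$, where $\mathcal D$ is the block-diagonal space spanned by the $\mathcal D_i$ and the links.

*Step 4: Links.* Let $T,T'\in\mathcal D$ have diagonal blocks $T_l,T_l'$, and put $\mathcal D[T,T']=\mathcal D\cap\mathcal T[T,T']$. Counting the contribution of $\mathcal N$ gives

$$\beta(T,T')=\dim\mathcal D[T,T']+\dim\mathcal D[T',T]-\sum_l\operatorname{rank}T_l\,\operatorname{rank}T_l'. \tag{15}$$

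In particular, $\beta(T,T)=0$ for every link $T$.

No link involves a split index. Suppose that $i$ in (14) is split. Apply (11) with a rank-one $T'\in\mathcal F_i'\otimes\mathcal G_i'$. By (13) and (15), $u\in\mathcal F_i'$ or $v\in\mathcal G_i'$. In the same way,

$$u\in\mathcal F_i''\quad\text{or}\quad v\in\mathcal G_i''. \tag{16}$$

After exchanging primes if necessary, $u\in\mathcal F_i'$ and $v\in\mathcal G_i''$. For nonzero $z\in\mathcal G_i'$, the matrix $T+uz^{\mathsf H}$ is again a link, and it violates (16).

Next, two links that share exactly one index would have $\beta=-1$ by (13) and (15), contrary to (11). So distinct index pairs that carry links are disjoint.

Fix such a pair $\{i,j\}$. The space $\mathcal T\cap(\mathcal F_i\otimes\mathcal G_i)$ is zero. Indeed, a nonzero element $T$ of least rank $r$ would have $r\ge2$ by (13). The eigenvalue argument of Step 1 would give $\mathcal T[T,T]=\mathbb CT$, and so $\beta(T,T)=2-r^2<0$. The same holds for $j$. The span of the links on $\{i,j\}$ is thus the graph of an injective linear map $\Psi$ from a subspace of $\mathcal F_i\otimes\mathcal G_i$ into $\mathcal F_j\otimes\mathcal G_j$.

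Take two links $uv^{\mathsf H}+u'v'^{\mathsf H}$ and $wz^{\mathsf H}+w'z'^{\mathsf H}$ on $\{i,j\}$. Both dimensions in (15) are at most one, so by (11) both equal one. Hence $\Psi(uz^{\mathsf H})$ is defined and is a nonzero multiple of $u'z'^{\mathsf H}$. It follows that the domain of $\Psi$ is a product of two subspaces, with bases $\{u_\alpha\}$ and $\{z_\gamma\}$ taken from links, and that

$$\Psi(u_\alpha z_\gamma^{\mathsf H})=\lambda_{\alpha\gamma}\,u_\alpha'(z_\gamma')^{\mathsf H},\qquad\lambda_{\alpha\gamma}\ne0.$$

Since $\Psi$ is injective, each of the families $\{u_\alpha'\}$ and $\{z_\gamma'\}$ is linearly independent.

Let $E=(\sum_\alpha u_\alpha)(\sum_\gamma z_\gamma)^{\mathsf H}$ and $T=E+\Psi(E)$. Then $\mathcal D[T,T]=\mathbb CT$, and (15) gives

$$0\le\beta(T,T)=1-(\operatorname{rank}[\lambda_{\alpha\gamma}])^2.$$

So $[\lambda_{\alpha\gamma}]$ has rank one, and rescaling the $u_\alpha'$ and $z_\gamma'$ makes all its entries equal to one. In these bases, the links on $\{i,j\}$ span two equal copies of a free block.

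*Step 5: Conclusion.* The split or twin block at an index $i$ may occupy only a part $\tilde{\mathcal F}\otimes\tilde{\mathcal G}$ of $\mathcal F_i\otimes\mathcal G_i$. Choose complements $\mathcal F^\circ$ and $\mathcal G^\circ$, and replace $i$ by three consecutive indices with spaces $(\{0\},\mathcal G^\circ)$, $(\tilde{\mathcal F},\tilde{\mathcal G})$ and $(\mathcal F^\circ,\{0\})$. This leaves $\mathcal N$ unchanged, so $\mathcal T$ is paired.

In the dual bases, $\mathcal S$ is block lower triangular with free blocks below the diagonal. Zero diagonal blocks of $\mathcal T$ become free, split blocks become block anti-diagonal, and twins become opposite blocks. Reverse the block order, exchange the two column groups of each split block, and change the sign of one block row in each pair of twins. Finally, replace each free diagonal block, with spaces $(\mathcal F,\mathcal G)$, by two consecutive indices $(\mathcal F,\{0\})$ and $(\{0\},\mathcal G)$. This puts $\mathcal S$ in paired form. ∎

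We also verify the two examples stated after Theorem 1. For $\operatorname{diag}\{X_1,X_2,X_3\}$, take $T_i=e_i(e_1+e_2+e_3-e_i)^{\mathsf H}$. For $\operatorname{diag}\{X_1,X_1\}$, take three nonzero nilpotent $2\times2$ matrices with distinct images. In both cases the sum in (8) is $6-9<0$. By Lemma 6 and Theorem 2, neither structure is paired.

### C. Proof of Theorem 2 and Corollary 1

A matrix $Z\succcurlyeq0$ lies in $\mathcal K$ exactly when

- $U_lZV_j^{\mathsf H}=0$ for $l<j$;
- $U_i'Z(V_i')^{\mathsf H}=0$ and $U_i''Z(V_i'')^{\mathsf H}=0$ for split $i$;
- $U_iZV_i^{\mathsf H}+U_jZV_j^{\mathsf H}=0$ for twins $i,j$.

Moreover, for Hermitian $Z$,

$$\operatorname{im}Z\subset\mathcal W_{ii}\quad\Longrightarrow\quad U_lZV_j^{\mathsf H}=0\ \text{ for all }l\le j\text{ with }(l,j)\ne(i,i). \tag{17}$$

**Necessity:** A product $[a_1\ a_2][b_1\ b_2]^{\mathsf H}$ is unchanged when both pairs of columns are rotated through $\theta$. Together with (17), this shows that $xx^{\mathsf H}+yy^{\mathsf H}\in\mathcal K$ for every test pair. Now apply Lemma 2 on $\operatorname{span}\{x,y\}$.

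**Sufficiency:** By Lemma 2, it is enough to write each $Z\in\mathcal K$ as a sum of such matrices. Let $R=Z^{1/2}$. Put $\mathcal V_1=\mathbb C^p$ and $\mathcal V_i=\sum_{j\ge i}\operatorname{im}(V_jR)^{\mathsf H}$ for $2\le i\le k+1$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_i\cap\mathcal V_{i+1}^\perp$.

Then $U_lR\Pi_i=0$ for $l<i$, and $V_jR\Pi_i=0$ for $j>i$. Hence $Z=\sum_iZ_i$, where $Z_i=R\Pi_iR\succcurlyeq0$ has its image in $\mathcal W_{ii}$. By (17), $U_iZ_iV_i^{\mathsf H}=U_iZV_i^{\mathsf H}$.

For a zero block, use the spectral decomposition of $Z_i$. For a split block, apply Lemma 5 to $Z_i$. For twins, apply Lemma 5 to $\operatorname{diag}\{Z_i,Z_j\}$ with the pairs $([0\ \ I],[I\ \ 0])$ and $([U_i\ \ U_j],[V_i\ \ V_j])$. The resulting vectors have the form $(x,0)$ and $(0,y)$, and the test pairs $(x,y)$ decompose $Z_i+Z_j$.

Corollary 1 is the case $k=1$ with a split block. ∎

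### D. Proof of Proposition 1

**Necessity:** Let $M$ be the left side of (2). For any $i,j$, the definitions give $\eta^{\mathsf H}M\xi=\eta^{\mathsf H}Q\xi$ whenever $\xi\in\mathcal W_{ij}$ and $\eta\in\mathcal W_{ji}$. Taking $i=j$ gives the first condition. If $i>j$, then $\mathcal W_{ij}\subset\mathcal W_{ji}$, so $\xi^{\mathsf H}Q\xi=0$ implies $\xi^{\mathsf H}M\xi=0$. Semidefiniteness of $M$ on $\operatorname{span}\{\xi,\eta\}$ then gives (6).

**Sufficiency:** Any two chains of subspaces have a common adapted basis. After a congruence, we may therefore assume that all the spaces $\mathcal U_i=\bigcap_{l<i}\ker U_l$ and $\mathcal V_j=\bigcap_{l>j}\ker V_l$ are coordinate subspaces. For a standard unit vector $e$, let

$$\ell(e)=\min\{j\mid e\in\mathcal V_j\},\qquad\rho(e)=\max\{i\mid e\in\mathcal U_i\},$$

with $1\le i,j\le k$.

Suppose that $t=\rho(e)<\ell(f)$. Then $e^{\mathsf H}$ is a combination of rows of $U_1,\dots,U_t$, and $f^{\mathsf H}$ is a combination of rows of $V_{t+1},\dots,V_k$. So $X$ can change the entry $(e,f)$ and its conjugate freely, without affecting the others. It remains to find $M\succcurlyeq0$ that agrees with $Q$ on the *fixed* entries, those with $\ell(f)\le\rho(e)$ and $\ell(e)\le\rho(f)$.

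Call $e$ *proper* if $\ell(e)\le\rho(e)$. An entry between proper coordinates is fixed exactly when their intervals $[\ell,\rho]$ meet. This interval graph is chordal. The intervals of a clique share a point $i$, so the clique lies in $\mathcal W_{ii}$. Lemma 4 gives a completion $M_0\succcurlyeq0$ on the proper coordinates.

Let $f$ be improper, and put $i=\ell(f)>j=\rho(f)$, so that $f\in\mathcal W_{ji}$. The fixed entries in column $f$ lie in the set $J$ of coordinates that span $\mathcal W_{ij}$. These coordinates are proper and form a clique. By (6), the column $Q_{Jf}$ is orthogonal to $\ker Q_{JJ}$, so $Q_{Jf}=Q_{JJ}g_f$ for some $g_f$. Pad the vectors $g_f$ with zeros and collect them as the columns of $\Gamma$. Then $M=[I\ \ \Gamma]^{\mathsf H}M_0[I\ \ \Gamma]\succcurlyeq0$ has the required entries. ∎

### E. Proof of Theorem 3

It suffices to treat the two structures in (7). Let $d=2m+1$, and let $A=\left[\begin{smallmatrix}I_m\\0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\I_m\end{smallmatrix}\right]$ have size $(m+1)\times m$. Put

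$$U_1=\operatorname{diag}\{A^{\mathsf H},I_{m+1}\},\qquad V_1=\operatorname{diag}\{B^{\mathsf H},I_{m+1}\},$$

$$U_2=-\operatorname{diag}\{I_m,B\},\qquad V_2=\operatorname{diag}\{I_m,A\}.$$

The variable part of the LMI will be

$$\begin{bmatrix}\operatorname{He}(U_1^{\mathsf H}XV_1)&W\\ \star&\operatorname{He}(U_2^{\mathsf H}XV_2)\end{bmatrix},\qquad X\in\mathbb C^{d\times d}. \tag{18}$$

In the split case, give $X$ the coefficients $[U_1\ \ U_2]$ and $[V_1\ \ V_2]$, and give $Y$ the coefficients $[I\ \ 0]$ and $[0\ \ I]$. This yields (18) with $W$ arbitrary. In the twin case, take $U=\operatorname{diag}\{U_1,U_2\}$ and $V=\operatorname{diag}\{V_1,V_2\}$. Then $W=U_1^{\mathsf H}YV_2$ is arbitrary, except that its row $m+1$ vanishes.

Partition $X$ according to $d=m+(m+1)$. The diagonal blocks of (18) are

$$\begin{bmatrix}\operatorname{He}(AX_{11}B^{\mathsf H})&C_1\\ \star&\operatorname{He}(X_{22})\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-\operatorname{He}(X_{11})&C_2\\ \star&-\operatorname{He}(B^{\mathsf H}X_{22}A)\end{bmatrix},$$

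where $C_1=AX_{12}+BX_{21}^{\mathsf H}$ and $C_2=-X_{12}A-X_{21}^{\mathsf H}B$. Denote their coordinates by $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$, and regroup them as $\xi=(\xi_1,\xi_2)\in\mathbb C^d$ and $\eta=(\eta_1,\eta_2)\in\mathbb C^d$. In these coordinates, write (18) as $\left[\begin{smallmatrix}M_1&C\\ \star&M_2\end{smallmatrix}\right]$, and choose

$$Q=\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix}.$$

The blocks $M_1$, $C$ and $M_2$ depend on disjoint sets of entries of $(X,W)$. We need one fact about each.

*(i) If $M_1\succcurlyeq0$, then $M_1=0$.* The matrices $H_1=[1/(i+j-1)]_{i,j=1}^{m+1}$ and $H_2=[1/(i+j)]_{i,j=1}^m$ are Gram matrices of monomials on $[0,1]$, with weights $1$ and $t$. So both are positive definite. Since $B^{\mathsf H}H_1A=H_2$, we always have $\operatorname{tr}(\operatorname{diag}\{H_1,H_2\}M_1)=0$, which gives the claim.

*(ii) We always have $\operatorname{tr}C=0$. Every traceless $C$ with $C_{m+1,j}=0$ for $j>m+1$ is attained.* The off-diagonal blocks of $C$ come from $W$, and its diagonal blocks are $C_1$ and $C_2$. The functional $\operatorname{tr}(E_1C_1)+\operatorname{tr}(E_2C_2)$ vanishes identically exactly when $E_1A=AE_2$ and $E_1B=BE_2$. These equations make $E_1$ a Toeplitz matrix whose first and last rows vanish off the diagonal. Hence they hold exactly for $(E_1,E_2)=\lambda(I,I)$, and the trace condition is the only constraint on $(C_1,C_2)$.

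*(iii) Some $M_2=\Omega\succcurlyeq I$ is attained.* Let $K_{ij}=\operatorname{sign}(j-i)$ for odd $j-i$, and $K_{ij}=0$ otherwise. Then $\operatorname{He}(K)=0$ and $\operatorname{He}(B^{\mathsf H}KA)=-2I$. The choice $X_{22}=K+\frac12I$ gives $\Omega=\operatorname{diag}\{I,\,2I-\frac12\operatorname{He}(B^{\mathsf H}A)\}\succcurlyeq I$.

**Proof of (a):** A solution of (2) has $M_1=0$ by (i), and therefore $I+C=0$. This contradicts $\operatorname{tr}C=0$.

**Proof of (b):** Call $N\in\mathbb C^{d\times d}$ *admissible* if $\operatorname{tr}N=d$ and $N_{m+1,j}=0$ for $j>m+1$. By (ii) and (iii), for admissible $N$ and $\tau\ge0$, the left side of (2) can be given the quadratic form

$$2\operatorname{Re}(\xi^{\mathsf H}N\eta)+\tau\,\eta^{\mathsf H}\Omega\eta. \tag{19}$$

Every proper subspace lies in a hyperplane $f^{\mathsf H}\xi+h^{\mathsf H}\eta=0$.

If $f\ne0$, take $N=fg^{\mathsf H}$ with $g^{\mathsf H}f=d$. Choose $g$ as a multiple of $e_{m+1}$ if $f_{m+1}\ne0$, and as a multiple of $f$ otherwise. Then $N$ is admissible. On the hyperplane, $\xi^{\mathsf H}N\eta=-\eta^{\mathsf H}hg^{\mathsf H}\eta$, so (19) is nonnegative there for $\tau=2\|h\|\|g\|$.

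If $f=0$, take $N=gh^{\mathsf H}$ with $h^{\mathsf H}g=d$. Choose $g$ as a multiple of some $e_j$ with $h_j\ne0$, using $j\ne m+1$ whenever possible. Then $N$ is admissible, and (19) with $\tau=0$ vanishes on the hyperplane.

**Proof of (c):** Given a subspace of dimension at most $d-2$, choose a unit vector $h$ orthogonal to $e_{m+1}$ and to the $\eta$-components of all its elements. Then $N=d\,hh^{\mathsf H}$ is admissible, and (19) with $\tau=0$ vanishes on the subspace. We have $\|C\|=\|N-I\|\le d$. A fixed linear right inverse of the map from the unknowns to $C$ therefore gives uniformly bounded solutions. ∎

### F. Proof of Proposition 2

The matrices in (3) are $Q_i+\operatorname{He}(U^{\mathsf H}XV_i)$ with $Q_i=\operatorname{diag}\{P_i,-P_i\}$, $U=[0\ \ I]$ and $V_i=[A_i\ \ I]$. Apply Corollary 1 to $\operatorname{diag}\{Q_1,Q_2\}$. The first unknown is the free off-diagonal block, with coefficients $[0\ \ I]$ and $[I\ \ 0]$. The second is $X$, with coefficients $[U\ \ {-U}]$ and $[V_1\ \ {-V_2}]$.

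The kernel of (5) is described by vectors $(a_1,b_1)$ and $(a_2,b_2)$ with

$$c_\theta b_1=s_\theta b_2,\qquad s_\theta(A_1a_1+b_1)+c_\theta(A_2a_2+b_2)=0.$$

Equivalently, $b_1=s_\theta b$ and $b_2=c_\theta b$, where $b=-(s_\theta A_1a_1+c_\theta A_2a_2)$. Put $\lambda=s_\theta^2$ and $P=\lambda P_1+(1-\lambda)P_2$. The test reads

$$a_1^{\mathsf H}P_1a_1+a_2^{\mathsf H}P_2a_2>b^{\mathsf H}Pb\quad\text{for all }(a_1,a_2)\ne0.$$

This says that $F=P^{1/2}[s_\theta A_1P_1^{-1/2}\ \ c_\theta A_2P_2^{-1/2}]$ has norm less than one. The equivalent inequality $FF^{\mathsf H}\prec I$ is (4). ∎

### G. Proof of Proposition 3

Let $\mu$ be the minimum, which is attained because it is a distance to a subspace. Let $\nu(\theta)$ be the norm on the right side. For $\gamma>0$, the inequality $\mu<\gamma$ holds exactly when the LMI of Corollary 1 is solvable with

$$Q=\begin{bmatrix}\gamma I&A\\ \star&\gamma I\end{bmatrix},\qquad U_i=[B_i^{\mathsf H}\ \ 0],\qquad V_i=[0\ \ C_i].$$

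After the coordinates are reordered, $\ker G(\theta)=\operatorname{im}L_\theta\times\operatorname{im}R_\theta$, and the test becomes $\nu(\theta)<\gamma$. Thus $\mu<\gamma$ if and only if $\nu(\theta)<\gamma$ for every $\theta$. Letting $\gamma$ decrease to $\mu$ gives $\nu(\theta)\le\mu$ for all $\theta$, which settles the case $\mu=0$. If $\mu>0$, taking $\gamma=\mu$ gives an angle with $\nu(\theta)=\mu$. ∎
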